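# Lower Bounds for Successive Partition with Cone Decomposition in Concave Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Porembski's successive partition algorithm for concave minimization replaces the cone of a conical algorithm by $2^t$ cones of dimension $n-t$. In this paper we examine how far its finiteness theorem can be improved. The theorem fails as stated: with the depth limited to one, the published subdivision rule can run forever on a strictly concave quadratic problem in $\mathbb R^4$, for all small positive tolerances. We then allow arbitrary subdivision rules and decomposition cuts. For fixed $n\ge3$, fixed relative accuracy and fixed depth $t\le n-1$, the number of iterations of the best strategy has worst-case order $\kappa^{\min\{t,n-2\}}$, where $\kappa$ is the condition number of the initial decomposition. The lower bound holds for every choice of decomposed edges, provided that the mirror hyperplanes are found by the ratio test. With such mirrors, the algorithm can need exponentially many iterations in the encoding length already in $\mathbb R^3$, on problems solvable in boundedly many iterations without decomposition. For arbitrary mirrors and fixed positive depth we prove a weaker bound that still rules out a uniform iteration count.

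**Key words.** concave minimization, cone decomposition, condition number, lower bound, successive partition.

## 1. Introduction

We study the problem
$$\min\{f(x)\mid x\in P\}, \tag{1}$$
where $P\subset\mathbb R^n$ is a full-dimensional polytope and $f:\mathbb R^n\to\mathbb R$ is concave with bounded level sets $L(\gamma)=\{x\mid f(x)\ge\gamma\}$. Conical algorithms, which go back to Tuy (1964), cover $P$ by cones and discard a cone once a concavity cut shows that it contains no substantially better solution. Their convergence is well studied (see Horst and Tuy, 1996; Locatelli, 1999; Jaumard and Meyer, 2001; Kuno and Ishihama, 2015).

Porembski (1999) obtained deeper cuts by *cone decomposition*, which replaces a cone by $2^t$ cones of dimension $n-t$. The number $t$ is called the depth. On this basis Porembski (2004) developed the partition algorithm PARTI, with two operations called subdivision *between* the cones and subdivision *within* the cones. He stated that PARTI is finite for every tolerance $\varepsilon>0$, and in his experiments it needed far fewer iterations than a conical algorithm. One might therefore hope for an iteration bound that improves with the depth.

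In the worst case the opposite is true. We first show that the published rule for subdividing within the cones need not terminate. Theorems 4.4 and 5.1 of Porembski (2004) are thus false as stated.

A different rule restores finiteness, but it cannot remove a second obstacle. Let $\kappa$ be the condition number of the initial decomposition. For fixed $n\ge3$, fixed relative accuracy and constant depth $t\le n-1$, we prove that the best subdivision strategy needs
$$\Theta\big(\kappa^{\min\{t,n-2\}}\big)$$
iterations in the worst case. Without decomposition the conditioning is irrelevant, and each of the first $n-2$ levels of decomposition costs a factor $\kappa$.

The lower bound uses a fixed quadratic objective and $4n-1$ constraints. It holds for all choices of edges, subdivisions and cuts, provided that the decomposition uses the constraint first met along the chosen edges. Under the same proviso, and with no limit on the depth, $2^{n^2/2-O(n\log n)}$ iterations can be necessary on a polytope with fewer than $2^{4n}$ vertices. Without the proviso we obtain a logarithmic lower bound at every constant positive depth.

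We know of no earlier iteration bounds for PARTI. The closest work to our counterexample is that of Dickinson (2014), who refuted several other exhaustiveness claims for simplicial partitions. Lower bounds valid for all branching rules are known in integer programming (see Dey, Dubey and Molinaro, 2023). Bounds exponential in the coefficient size are known for box subdivision of algebraic varieties (Burr, Gao and Tsigaridas, 2020). Our bounds have a different source: after a decomposition, the partition hyperplanes are confined to a few linear families.

Section 2 describes the operations of PARTI in a convenient form. Section 3 contains the counterexample and Section 4 the lower bounds. In Section 5 we give a finite strategy that attains the order stated above. Section 6 lists some remaining questions.

## 2. Basic Operations

Let $\varepsilon>0$, let $f^*$ be the optimal value of (1), and let $\hat f\ge f^*$ be the value of the incumbent. We write
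$$L^*=L(f^*-\varepsilon),\qquad D=\operatorname{diam}L^*.$$
Both $P$ and $L(\hat f-\varepsilon)$ are contained in $L^*$. Let $\rho>0$ be the largest number such that $f(x')\ge f(x)-\varepsilon$ whenever $x\in P$ and $\|x'-x\|\le\rho$. Then $\rho\le D/2$, and we call $\rho/D$ the *relative accuracy*. A *star optimum* is a vertex of $P$ with no better adjacent vertex. Unmarked norms are Euclidean.

### 2.1. CELLS

Consider affine functions $g_k,g_k'$ ($k=1,\dots,t$) and $h_j$ ($j=1,\dots,n-t$). We call $g_k$ a *base* and $g_k'$ its *mirror*, and we set
$$p_k(\mu;x)=(1-\mu)g_k(x)-\mu g_k'(x).$$
For $\lambda\in[0,1]^t$ let $B(\lambda)$ be the coefficient matrix of the system
$$p_k(\lambda_k;x)=0\quad(k=1,\dots,t),\qquad h_j(x)=0\quad(j=1,\dots,n-t). \tag{2}$$
If $B(\lambda)$ is nonsingular, we denote the solution by $v(\lambda)$. The last $n-t$ columns of $B(\lambda)^{-1}$ form the matrix $U(\lambda)=(u_1(\lambda),\dots,u_{n-t}(\lambda))$.

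DEFINITION 2.1. The polyhedron $K=\{x\mid g_k(x)\ge0,\ g_k'(x)\ge0,\ h_j(x)\ge0\text{ for all }k,j\}$, together with these functions, is a *cell of depth $t$* if the following hold.

1. The determinants $\det B(\sigma)$, $\sigma\in\{0,1\}^t$, are nonzero and have the same sign.
2. The *pseudovertices* $v(\sigma)$ lie in $L(\hat f-\varepsilon)$.

The *cones* of $K$ are the sets $v(\sigma)+\operatorname{cone}(u_1(\sigma),\dots,u_{n-t}(\sigma))$.

The cone decomposition procedure (CDP) starts with the cone at a star optimum, which is a cell of depth 0. In each step it selects an index $j$, that is, the $2^t$ cone edges with directions $u_j(\sigma)$, and a valid constraint $g'\ge0$. The function $g'$ must decrease along all these edges. It must vanish on them, or on their backward extensions, in distinct nondegenerate pseudovertices in $\operatorname{int}L(\hat f-\varepsilon)$. Then $h_j$ becomes a base with mirror $g'$. Note that
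$$\text{replacing the row }\nabla h_j\text{ of }B(\sigma)\text{ by }a\text{ multiplies }\det B(\sigma)\text{ by }a^{\mathsf T}u_j(\sigma). \tag{3}$$
Hence each step of CDP yields a cell. We say that CDP uses the *ratio test* if $g'\geq 0$ is the constraint of $P$ first met along the selected edges, as in Example 5.1 of Porembski (2004).

The next lemma is an explicit form of Theorem 3.1 in Porembski (1999) for cells. A closely related fact is known for interval linear systems (Rohn, 1989).

LEMMA 2.1. *Under condition 1, $B(\lambda)$ is nonsingular for all $\lambda\in[0,1]^t$, and there are weights $\pi_\sigma(\lambda)\ge0$ with sum 1 such that*
$$v(\lambda)=\sum_\sigma\pi_\sigma(\lambda)v(\sigma),\qquad B(\lambda)^{-1}=\sum_\sigma\pi_\sigma(\lambda)B(\sigma)^{-1}.$$
*Every $x\in K$ equals $v(\lambda)+U(\lambda)h(x)$ for some $\lambda\in[0,1]^t$.*

*Proof.* The parameter $\lambda_k$ enters only the $k$th equation of (2), and it does so affinely. Therefore $\det B(\lambda)$ and all numerators in Cramer's rule are affine in each $\lambda_k$. The first assertion follows with
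$$\pi_\sigma(\lambda)=\frac{\det B(\sigma)}{\det B(\lambda)}\prod_{k:\sigma_k=1}\lambda_k\prod_{k:\sigma_k=0}(1-\lambda_k).$$
For $x\in K$ we have $p_k(0;x)\ge0\ge p_k(1;x)$, so we can choose $\lambda_k$ with $p_k(\lambda_k;x)=0$. □

### 2.2. SUBDIVISIONS AND CUTS

PARTI splits a cell $K$, and with it the subpolytope $P\cap K$, in one of two ways. In both, $0<\mu<1$.

*Subdivision between the cones* uses a hyperplane $p_k(\mu;x)=0$. In one child $g_k$ is replaced by $p_k(\mu;\cdot)$, and in the other $g_k'$ is replaced by $-p_k(\mu;\cdot)$.

*Subdivision within the cones* uses a hyperplane $(1-\mu)h_i-\mu h_j=0$ with $i\neq j$. In every cone it inserts a new edge between the $i$th and the $j$th edge. The new edge replaces one of these two in the first child and the other one in the second.

Consequently, in terms of the functions of the initial cell, every cell obtained by subdivisions has the form
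$$\{x\mid p_k(\alpha_k;x)\ge0\ge p_k(\beta_k;x)\ (k=1,\dots,t),\ h(x)\in\Gamma\}, \tag{4}$$
where $0\le\alpha_k<\beta_k\le1$ and $\Gamma\subseteq\mathbb R^{n-t}_+$ is a simplicial cone. Its cones are $v(\lambda)+U(\lambda)\Gamma$, where $\lambda$ runs through the corners of $\prod_k[\alpha_k,\beta_k]$.

A *decomposition cut* is given by an affine function $\phi$ that is positive at the pseudovertices and vanishes on every cone edge at a point of $L(\hat f-\varepsilon)$. The cut that PARTI computes by linear programming is of this kind. A cell $K$ may be *discarded* if $P\cap K$ is empty, or if $\phi\ge0$ on $P\cap K$ for some decomposition cut. A cell of depth $n-1$ may also be discarded by decomposing it to depth $n$ with a mirror valid for $P\cap K$.

DEFINITION 2.2. Let $0\le t\le n-1$. A *run of depth $t$* starts from a *root cell* of depth $t$ produced by CDP. In each iteration it selects a cell and discards or subdivides it. All choices are free, and the incumbent may be improved at any time. The *condition number* of the root cell is $\kappa=\max_\sigma\|B(\sigma)^{-1}\|$, computed after scaling all $g_k,g_k',h_j$ to have unit gradients.

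This covers PARTI whenever CDP reaches the prescribed depth limit at the root. If CDP reaches depth $n-1$ there, it also covers PARTI without a depth limit. We impose no restriction on $\mu$ and no nondegeneracy condition on later cells.

LEMMA 2.2. *Let $K$ be discarded and $P\cap K\ne\emptyset$. Then there are an affine function $\phi$ and a set $V\subset L(\hat f-\varepsilon)$ with $|V|\le2^n$ such that*
$$P\cap K\subseteq K\cap\{\phi\ge0\}\subseteq\operatorname{conv}V.$$
*In particular, every segment in $K$ that meets $P$ has an endpoint in $L^*$.*

*Proof.* If $K$ is decomposed to depth $n$, let $\phi$ be the last mirror and apply Lemma 2.1. Otherwise let $\phi$ be the cut, and let $V$ consist of the pseudovertices and the zeros of $\phi$ on the cone edges. Then $|V|\le2^t(n-t+1)\le2^n$.

Let $x=v(\lambda)+U(\lambda)h(x)\in K$ with $\phi(x)\ge0$. The inequalities $\phi(v(\sigma))>0$ and $\nabla\phi^{\mathsf T}u_j(\sigma)<0$ extend from the $\sigma$ to $\lambda$ by Lemma 2.1. Hence $x$ lies in the simplex spanned by $v(\lambda)$ and the zeros $x_j(\lambda)$ of $\phi$ on the rays $v(\lambda)+\mathbb R_+u_j(\lambda)$. The point $x_j(\lambda)$ solves (2) with $h_j$ replaced by $\phi$. By (3), this system also satisfies condition 1. So Lemma 2.1 places both $v(\lambda)$ and $x_j(\lambda)$ in $\operatorname{conv}V$.

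Finally, if a segment in $K$ meets $P$, then $\phi\ge0$ at one of its points, and hence at one of its endpoints. □

## 3. Subdivision within the Cones

Porembski (2004), condition (31), prescribes the following *longest chord rule*. Take any cone of the cell, intersect its edges with the boundary of $L(\hat f-\varepsilon)$, and subdivide between two edges whose intersection points are farthest apart. His Theorem 4.4 asserts that the cones then shrink to rays, provided that the division ratios stay away from 0 and 1. His Theorem 5.1 deduces that PARTI is finite if both kinds of subdivision keep recurring.

The difficulty is that the level set can bulge so far between two edges that their chord is never the longest. Let $t\ge0$ and $n\ge t+3$, and write $x=(w,y,z,r)\in\mathbb R^t\times\mathbb R\times\mathbb R\times\mathbb R^{n-t-2}$. With $\theta=1/(4n)$ we define
$$C=\Big\{(y,z,r)\ \Big|\ r\ge0,\ |y|+3\sum_jr_j\le3z\Big\},$$
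$$P=[0,\theta]^t\times\{(y,z,r)\in C\mid |y|+z\le2/3\},\qquad f(x)=-\|w\|^2-y^2-(z-1)^2-\|r\|^2.$$
The cone $C$ is simplicial, with edge directions $a=(3,1,0)$, $b=(-3,1,0)$ and $(0,1,e_j)$.

The second factor of $P$ is the convex hull of $0$, $(\pm\frac12,\frac16,0)$, $(0,\frac23,0)$ and the points $(0,\frac23,\frac23e_j)$. Their squared distances from $c=(0,1,0)$ are $1$, $\frac{34}{36}$, $\frac19$ and $\frac59$. Thus $x_0=(\theta\mathbf 1,0,0,0)$ is the global optimum, where $\mathbf 1$ is the vector of ones. Starting at $x_0$, CDP can use the mirrors $w_k\ge0$ and arrive at the root cell $[0,\theta]^t\times C$ of depth $t$.

THEOREM 3.1. *Let $0<\varepsilon<1/16$. No run of depth $t$ from this root cell terminates if its subdivisions within the cones obey the longest chord rule. This holds for all division ratios, all cuts, and all choices of subdivisions between the cones.*

*Proof.* We have $\hat f=f^*$ throughout. By (4), every cell has the form $W\times C'$ with a box $W$ and a simplicial cone $C'\subseteq C$. Its cones are $\{w\}\times C'$ for the corners $w$ of $W$. The section of $L^*$ at $w$ is the ball with center $c$ and radius $R$, where
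$$R^2=1+\varepsilon+t\theta^2-\|w\|^2\in(1,9/8).$$
The edges $a$ and $b$ meet its boundary sphere in $X_\pm=(\pm3\alpha,\alpha,0)$. Here $10\alpha^2-2\alpha=R^2-1$, so that $1/5<\alpha<1/4$.

We claim that every other point $X=(y,z,r)\in C$ on the sphere satisfies
$$\max\{\|X-X_+\|,\|X-X_-\|\}>\|X_+-X_-\|. \tag{5}$$
By symmetry we may assume $y\ge0$. Put
$$\psi(X)=(c-X_-)^{\mathsf T}X=3\alpha y+(1-\alpha)z.$$
On the sphere we have $\|X-X_-\|^2=2R^2+2\psi(X)-2\psi(c)$. It therefore suffices to show $\psi(X)>\psi(X_+)$.

The set $\{X\in C\mid y\ge0,\ \psi(X)\le\psi(X_+)\}$ is a simplex with vertices $X_+$, $0$, $(0,\beta,0)$ and $(0,\beta,\beta e_j)$, where
$$0<\beta=\alpha+\frac{9\alpha^2}{1-\alpha}<1.$$
Since $(1-\beta)^2+\beta^2<1<R^2$, all vertices except $X_+$ lie in the open ball. Hence the simplex meets the sphere only in $X_+$, which proves (5).

Call a cell *persistent* if $a$ and $b$ are edges of $C'$. The root cell is persistent. Because $C'$ has at least three edges, (5) shows that the longest chord rule never selects the pair $\{a,b\}$. So each subdivision of a persistent cell, of either kind, produces a persistent child.

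A persistent cell contains a segment with endpoints $(w,\pm\frac32,\frac12,0)$, $w\in W$. Its midpoint lies in $P$, and both endpoints lie outside $L^*$. By Lemma 2.2 the cell cannot be discarded. □

For $t=1$ and $n=4$, alternate the two kinds of subdivision and always bisect exactly. This run meets all hypotheses of Theorem 5.1 in Porembski (2004), and it is infinite. The persistent cones also contradict his Theorem 4.4.

## 4. Lower Bounds for Arbitrary Subdivision Rules

From now on the subdivision rule is unrestricted. By Lemma 2.2, a run must split every long segment that passes through $P$ with both ends outside $L^*$. We construct root cells in which a single subdivision can split only few of them.

### 4.1. A FAMILY OF POLYTOPES

Let $n\ge3$ and $x=(y,z)\in\mathbb R^{n-1}\times\mathbb R$. Let $H\in\mathbb R^{n\times(n-1)}$ have rank $n-1$ and satisfy $\mathbf 1^{\mathsf T}H=0$. Choose $\nu\ge1$ with $\|y\|\le\nu\|Hy\|$ for all $y$, and put
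$$s=z\mathbf 1+Hy,\qquad \xi=(\nu n)^{-2},\qquad \zeta=\nu^{-3}n^{-5},\qquad \gamma(z)=(1+1/n)z+\zeta.$$
The $s_k$ are linear coordinates on $\mathbb R^n$ with $\sum_ks_k=nz$. Our polytopes all include the constraints
$$0\le s_k\le\gamma(z),\qquad k=1,\dots,n. \tag{6}$$
Since $Hy$ is the orthogonal projection of $s$ onto $\mathbf 1^\perp$, these constraints imply
$$z\ge0,\qquad\|y\|\le\nu\|s\|\le\nu nz. \tag{7}$$

LEMMA 4.1. *Let $P$ be given by (6) and by further constraints that hold strictly whenever $\|y\|<\xi$ and $0\le z<1$. Let the origin be a global optimum, and let $t\le n-1$. Then CDP with the ratio test, started at the origin, reaches depth $t$ whichever edges it selects. For some $T\subset\{1,\dots,n\}$ with $|T|=t$, the root cell is given by*
$$g_k=s_k,\quad g_k'=\gamma(z)-s_k\quad(k\in T),\qquad h=(s_j)_{j\notin T}.$$

*Proof.* For $S\subsetneq\{1,\dots,n\}$ consider the equations $s_k=\gamma(z)$ for $k\in S$ and $s_k=0$ for $k\notin S$. Summation gives $nz=|S|\gamma(z)$. Since $n-|S|(1+1/n)\ge1/n$, there is a unique solution $v_S$, and it has $0\le z<n^2\zeta<1$. It satisfies (6), and (7) gives $\|y\|<\nu n^3\zeta=\xi$. Thus $v_S$ is a nondegenerate vertex of $P$, and it lies in $\operatorname{int}L^*$.

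Suppose the current pseudovertices are the $v_S$ with $S\subseteq T$, where $|T|\le n-2$. Let CDP select the edges that leave $s_j=0$, where $j\notin T$. The vertices $v_S$ and $v_{S\cup\{j\}}$ share $n-1$ binding constraints and are therefore adjacent. Hence on every selected edge the first constraint met is $s_j\le\gamma(z)$, and the conditions of CDP are fulfilled. The assertion follows by induction. □

Let $P(H)$ be the polytope given by (6) and
$$|y_i|\le z+\xi\quad(i=1,\dots,n-1),\qquad z\le1.$$
It has $4n-1$ constraints and lies in $[-2,2]^n$. We use
$$f(x)=8nz-\|x\|^2,\qquad0<\varepsilon\le9n^2. \tag{8}$$

Every $x\in P(H)\setminus\{0\}$ satisfies $\|x\|^2<4nz$. Indeed, if $z\le\xi$, then (7) gives $\|y\|^2\le z^2/\xi\le z$. Otherwise $\|y\|^2\le4(n-1)z^2\le4(n-1)z$.

It follows that $f(x)>0$ and $\nabla f(x)^{\mathsf T}(0-x)<0$ at all these points. At every nonzero vertex some edge is thus a descent direction, and by concavity it leads to a better vertex. So the origin is the only star optimum, and $f^*=0$. The set $L^*$ is a ball of radius $(16n^2+\varepsilon)^{1/2}$, whence $D\le10n$.

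### 4.2. DECOMPOSITION BY THE RATIO TEST

Fix a root cell as in Lemma 4.1, with $t\ge1$. The convex set
$$Z=\{(y,1)\mid\|y\|_\infty\le1,\ \|Hy\|_\infty\le1/n\}$$
is contained in $P(H)$, and $2/3\le s_j\le4/3$ on $Z$ for all $j$.

For $x\in Z$ let $q(x)$ be the probability vector that vanishes on $T$ and is proportional to $(s_j(x))_{j\notin T}$ outside $T$. For $k\in T$ let $d_k(x)$ be the vector with $s$-coordinates $e_k-q(x)$. These sum to zero, so the $z$-component of $d_k(x)$ vanishes. Put $\ell_k=\min_{x\in Z}\|d_k(x)\|$ and $s_T=(s_k)_{k\in T}$.

PROPOSITION 4.1. *For $P(H)$ and (8), every terminating run of depth $t$ from this root cell discards at least*
$$\operatorname{vol}_t(s_T(Z))\prod_{k\in T}\frac{\ell_k}{20n}$$
*cells.*

*Proof.* Here $p_k(\mu;x)=s_k-\mu\gamma(z)$. By (4), every cell has the form
$$K=\{x\mid\alpha_k\gamma(z)\le s_k\le\beta_k\gamma(z)\ (k\in T),\ (s_j)_{j\notin T}\in\Gamma\}.$$
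Let $K$ be discarded, let $x,x'\in Z\cap K$, and let $k\in T$. Put $\bar x=(x+x')/2$ and $\Delta=|s_k(x)-s_k(x')|/2\le1/3$.

Consider the two points $\bar x\pm\Delta d_k(\bar x)$. Both have $z=1$. Their $s_k$-coordinates are $s_k(x)$ and $s_k(x')$, and their other coordinates in $T$ are those of $\bar x$. Their coordinates outside $T$ are those of $\bar x$ multiplied by
$$1\mp\Delta\Big/\sum_{j\notin T}s_j(\bar x)>0.$$
Hence both points lie in $K$. Their midpoint $\bar x$ lies in $P(H)$, so by Lemma 2.2 one of them lies in $L^*$. This gives $\Delta\ell_k\le D\le10n$.

Therefore $s_T(Z\cap K)$ is contained in a box with side lengths $20n/\ell_k$. The discarded cells cover $Z$, and the bound follows by comparing volumes. □

In the next theorem and its proof, $c_1,c_2,\dots$ are positive constants that depend only on $n$.

THEOREM 4.1. *Let $n\ge3$, and let $f$ and $\varepsilon$ be as in (8). There are polytopes $P_\eta\subset[-2,2]^n$, $0<\eta\le1$, each with $4n-1$ constraints and a single star optimum, and each containing a ball of radius $c_1$, such that the following hold for $1\le t\le n-1$.*

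1. *CDP with the ratio test reaches depth $t$ for every choice of edges, and the root cell satisfies $c_2/\eta\le\kappa\le c_3/\eta$.*
2. *Every run of depth $t$ from such a root cell needs at least $c_4\kappa^{\min\{t,n-2\}}$ iterations.*

*For fixed $n$ and $\eta=2^{-b}$, the polytope $P_\eta$ has encoding length $O(b)$.*

*Proof.* Define $w\in\mathbb Q^n$ by $w_k=(4n)^k-\frac1n\sum_j(4n)^j$. Fix a rational basis $b_2,\dots,b_{n-1}$ of $\{\mathbf 1,w\}^\perp$, and put
$$H_\eta=(\eta w,b_2,\dots,b_{n-1}),\qquad P_\eta=P(H_\eta).$$
We can take $\nu=c_5/\eta$ with an integer $c_5$, which gives the stated encoding length. Since $H_\eta$ is bounded, $P_\eta$ contains all points with $\|y\|_\infty\le c_6$ and $1/2\le z\le1$, and those with $z=1$ lie in $Z$.

Before scaling, each matrix $B(\sigma)$ is the product of a nonsingular matrix independent of $\eta$ and $\operatorname{diag}(\eta,1,\dots,1)$. Its rows have bounded length, and their $z$-coefficients have absolute value at least $1/n$. Together with Lemma 4.1 this proves assertion 1.

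For $x\in Z$ and $j\notin T$ we have $q_j(x)\ge1/(2n)$. Let $k\in T$. If some $j\notin T$ exceeds $k$, then $\sum_jq_j(4n)^j\ge2(4n)^k$. Otherwise this sum is at most $(4n)^{k-1}$. In both cases $|w^{\mathsf T}(e_k-q(x))|\ge1$. Since $w^{\mathsf T}H_\eta y=\eta\|w\|^2y_1$, we obtain
$$\ell_k\ge\frac1{\eta\|w\|^2}.$$

It remains to bound the volume of $s_T(Z)$. Suppose first that $t\le n-2$. The space $\{\mathbf 1,w\}^\perp$ projects onto $\mathbb R^T$, because two coordinates outside $T$, which have different values $w_j$, can be adjusted to satisfy both orthogonality conditions. The points of $Z$ with $y_1=0$ therefore give $\operatorname{vol}_t(s_T(Z))\ge c_7$.

Now let $t=n-1$. The rows of $H_\eta$ sum to zero and have rank $n-1$, so any $n-1$ of them are independent. Their determinant is a nonzero constant times $\eta$. Hence $\operatorname{vol}_t(s_T(Z))\ge c_8\eta$.

In both cases Proposition 4.1 yields at least $c_9\eta^{-\min\{t,n-2\}}$ iterations. □

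For fixed $\varepsilon$, the ratio $D/\rho$ is bounded independently of $\eta$. By Theorem 5.1 below, these problems can be solved at depth 0 in a number of iterations independent of $\eta$. In $\mathbb R^3$, with eleven constraints, a single decomposition step thus raises the count from $O(1)$ to $\Omega(2^b)$. This remains true if CDP continues without a depth limit.

In higher dimensions the effect does not require large coefficients in the constraint matrix.

THEOREM 4.2. *Let $n\ge3$, let $M\ge2$ be an integer, and let $f$ and $\varepsilon$ be as in (8). There is a polytope with $4n-1$ constraints, whose constraint matrix is integral with entries of absolute value at most $nM$ and whose right-hand sides have $O(n\log(nM))$ bits, such that PARTI with the ratio test and no depth limit needs at least*
$$\frac{M^{(n-2)(n-3)/2}}{(20n^3M)^{n-1}}$$
*iterations, whichever edges, subdivisions and cuts it chooses.*

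*Proof.* We take $P(H)$ with
$$(Hy)_k=y_k-My_{k+1}\ \ (k\le n-2),\qquad(Hy)_{n-1}=y_{n-1},\qquad(Hy)_n=-\sum_{k<n}(Hy)_k.$$
Then $y_i=\sum_{k=i}^{n-1}M^{k-i}(Hy)_k$, so $\nu=nM^n$ is admissible. After multiplying the upper constraints in (6) by $n$, the data have the stated size.

By Lemma 4.1, CDP reaches a root cell with $T=\{1,\dots,n\}\setminus\{j\}$ for some $j$. Hence $q(x)=e_j$.

Put $w_k=M^{k-1}$ for $k<n$ and $w_n=0$. Then $y_1=w^{\mathsf T}Hy$, and therefore $\ell_k\ge|w_k-w_j|$. This is at least $M^{k-1}/2$ for $k<n$, and at least 1 for $k=n$. Consequently,
$$\prod_{k\in T}\ell_k\ge2^{-(n-1)}M^{(n-2)(n-3)/2}.$$

Each row of $H$ has $\ell_1$-norm at most $nM$. So $Z$ contains all $(y,1)$ with $\|y\|_\infty\le1/(n^2M)$. The first $n-1$ rows of $H$ have determinant 1. As the rows sum to zero, any $n-1$ of them have determinant $\pm1$. Thus $\operatorname{vol}_{n-1}(s_T(Z))\ge(2/(n^2M))^{n-1}$, and Proposition 4.1 gives the bound. □

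For $M=2$ the bound is $2^{n^2/2-O(n\log n)}$, although the polytope has fewer than $2^{4n}$ vertices.

### 4.3. ARBITRARY MIRROR HYPERPLANES

CDP may also use other constraints of $P$, or redundant constraints, as mirrors. At constant depth, even this freedom cannot restore a uniform bound.

THEOREM 4.3. *For every $n\ge3$ there are a concave function $f$, a constant $c'>0$ and polytopes $P_\eta$, $0<\eta<1/n$, with the following properties. The polytopes lie in a fixed bounded set, have a fixed number of constraints, and have a single star optimum. For $0<\varepsilon\le1$ and $1\le t\le n-1$, root cells of depth $t$ exist, and every run of depth $t$, from any root cell, needs at least $c'\log(1/(n\eta))$ iterations.*

*Proof.* We first fix two constants. Call $l(\vartheta)=\alpha_0+\alpha_1\cos\vartheta+\alpha_2\sin\vartheta$ *normalized* if $\max|l|=1$. In this case $|l'|\le1$. A product of normalized functions is not identically zero. By compactness there is $c\in(0,1/2]$ such that any product of at most $n$ of them has absolute value at least $2c$ somewhere. Its derivative is bounded by $n$. Hence, for any collection of at most $n$ normalized functions, there is an interval $J$ of length $2c/n$ on which each of them satisfies
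$$c\le|l|\le1. \tag{9}$$

Next choose $\theta>0$ so small that the convex hull of $2^n$ points of norm at most $1+3\theta$ cannot contain an arc of length $2c/n$ of a unit circle centered at the origin. This is possible. If a unit vector $y$ lies in the hull, then one of the points, say $v$, has $v^{\mathsf T}y\ge1$, and so $\|v-y\|^2\le(1+3\theta)^2-1$.

Let $Y\subset\mathbb R^{n-1}$ be a polytope between the balls of radii 1 and $1+\theta$ about the origin. Let the unit vectors $a_1,\dots,a_n\in\mathbb R^{n-1}$ be the vertices of a regular simplex centered at the origin. Let $H$ have rows $\eta a_k^{\mathsf T}$, and take $\nu=1/\eta$. We define $P_\eta$ by (6), $y\in Y$ and $z\le1$, and we put
$$f(y,z)=\min\{z,\ 2-z,\ 2-(\|y\|-1)/\theta\}.$$
On $P_\eta$ we have $f=z$, so the origin is the only star optimum. Root cells of depth $t$ exist by Lemma 4.1, and $\|y\|\le1+3\theta$ on $L^*$.

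Now consider any root cell of depth $t\ge1$. Its bases are the $s_k$ with $k$ in some set $T$, and $h=(s_j)_{j\notin T}$. Its mirrors are arbitrary. Fix $i\in T$ and a unit vector $e\perp a_i$. The points
$$x(\vartheta,z)=(\cos\vartheta\,a_i+\sin\vartheta\,e,\ z),\qquad n\eta\le z\le1,$$
lie in $P_\eta$. On these points, the affine function of every partition hyperplane has the form
$$\alpha\,(z+r(\vartheta))+\beta\,l(\vartheta),\qquad|r|\le\eta, \tag{10}$$
where $l$ is one of at most $t+1\le n$ normalized functions determined by the root cell. We check this for both kinds of subdivision.

Within the cones, the function is a linear combination of the $s_j$ with $j\notin T$. Since $a_j^{\mathsf T}a_i=-1/(n-1)$ for all these $j$, we obtain (10) with $r=-\eta\cos\vartheta/(n-1)$ and $l=\sin\vartheta$.

Between the cones, the function is a linear combination of $s_k$ and $g_k'$. The mirror $g_k'$ is a multiple of $s_k$ plus an affine function of $y$ alone. This gives (10) with $r=\eta a_k^{\mathsf T}y$ and with one function $l$ for each $k\in T$.

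Choose $J$ as in (9) for these functions $l$. By Lemma 2.2 and the choice of $\theta$, none of the arcs $x(J,z)$ lies in a discarded cell. Each of them lies in the root cell. So in a terminating run, for every $z\in[n\eta,1]$, some function (10) takes both signs on $x(J,z)$.

For this function $\alpha\ne0$, because $l$ has constant sign on $J$. Hence $z+r(\vartheta)=-(\beta/\alpha)l(\vartheta)$ for some $\vartheta\in J$. From $|r|\le z/3$ and (9) we get
$$\tfrac34c\,|\beta/\alpha|\le z\le\tfrac32|\beta/\alpha|.$$
One subdivision thus serves only heights $z$ in an interval whose endpoints have ratio $2/c$. At least $\log(1/(n\eta))/\log(2/c)$ subdivisions are required. □

Again $D/\rho$ is bounded for fixed $\varepsilon$, so that boundedly many iterations suffice at depth 0.

## 5. A Finite Partition Algorithm

We now show that the exponent in Theorem 4.1 cannot be increased. The strategy uses both subdivision operations of PARTI. It replaces the longest chord rule, the restrictions on the division ratios, and the linear program for the cut.

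Put $\chi=\rho/(9D)$. We call a cell *thin* if all its pseudovertices are within distance $\chi D$ of one of them, and all unit edge directions of its cones are within distance $\chi$ of one such direction $u$.

LEMMA 5.1. *A thin cell $K$ can be discarded after solving one linear program and updating the incumbent.*

*Proof.* Assume $P\cap K\ne\emptyset$. Let $x_\omega$ maximize $u^{\mathsf T}x$ over $P\cap K$, and update the incumbent so that $\hat f\le f(x_\omega)$. The function
$$\phi(x)=3\chi D+u^{\mathsf T}(x_\omega-x)$$
is positive on $P\cap K$. We show that it defines a decomposition cut.

By Lemma 2.1 we have $x_\omega=\bar v+\sum_i\alpha_iu_i$, where $\bar v$ is a convex combination of pseudovertices, the $u_i$ are unit edge directions, and $\alpha_i\ge0$. Every unit edge direction has inner product at least $1/2$ with $u$. Hence $\sum_i\alpha_i\le2D$.

Each pseudovertex $v'$ has $\|v'-\bar v\|\le2\chi D$, and so $\chi D\le\phi(v')\le2D$. An edge at $v'$ with unit direction $u'$ therefore meets $\{\phi=0\}$ in a point $x'=v'+\beta u'$ with $0<\beta\le4D$.

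The component of $x'-x_\omega$ along $u$ is $3\chi D$. The component orthogonal to $u$ has length at most $2\chi D+4\chi D+2\chi D$. Thus $\|x'-x_\omega\|\le9\chi D=\rho$, which gives $f(x')\ge f(x_\omega)-\varepsilon\ge\hat f-\varepsilon$. □

We use the following bisection scheme of Maubach (1995). The simplex $\{1\ge x_1\ge\dots\ge x_d\ge0\}$ can be split, by $d$ rounds of bisections at edge midpoints, into $2^d$ simplices similar to it with ratio $1/2$.

THEOREM 5.1. *Let $n\ge3$ and $0\le t\le n-1$. From every root cell of depth $t$ there is a run that ends with an $\varepsilon$-global optimal solution after at most*
$$2^{O(n^2)}\,\kappa^{\min\{t,n-2\}}\,(D/\rho)^{n-1}$$
*iterations. The implied constant is absolute.*

*Proof.* By Lemmas 2.2 and 5.1 it suffices to subdivide the root cell into this many thin cells.

Scale the functions of the root cell to have unit gradients. Lemma 2.1 gives $\|B(\lambda)^{-1}\|\le\kappa$ and $v(\lambda)\in L^*$. Each $g_k$ and $g_k'$ vanishes at some pseudovertex, so its absolute value at $v(\lambda)$ is at most $D$. The nonzero entries of $B(\lambda')(v(\lambda)-v(\lambda'))$ are among the numbers $(\lambda_k-\lambda_k')(g_k+g_k')(v(\lambda))$. Hence
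$$\|v(\lambda)-v(\lambda')\|\le2\kappa D\|\lambda-\lambda'\|. \tag{11}$$
For a nonzero $a\in\mathbb R^{n-t}$ put $d=U(\lambda)a$ and $d'=U(\lambda')a$. Then $B(\lambda')(d'-d)=(B(\lambda)-B(\lambda'))d$, and $\|B(\lambda)-B(\lambda')\|\le2\|\lambda-\lambda'\|$. Therefore
$$\Big\|\frac d{\|d\|}-\frac{d'}{\|d'\|}\Big\|\le\frac{2\|d'-d\|}{\|d\|}\le4\kappa\|\lambda-\lambda'\|. \tag{12}$$
Let $N$ be the least power of two with $N\ge8\sqrt n\,\kappa/\chi$. On a parameter cube of side $1/N$, the right-hand sides of (11) and (12) are at most $\chi D/4$ and $\chi/2$.

*Case 1: $t\le n-2$.* By subdivisions between the cones we split $[0,1]^t$ into $N^t$ cubes of side $1/N$. For each cube we select the cone at one corner. By (11) and (12) it suffices to subdivide within the cones until the unit edge directions of this cone are within $\chi/2$ of each other.

First treat the $n$ coordinate hyperplanes of the direction space in turn. As long as two edges lie strictly on opposite sides of the current hyperplane, insert a new edge on it. Both children then have one edge fewer off the hyperplane. We obtain at most $2^{n^2}$ cones, each with all its directions in one orthant.

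For such a cone, the directions of $\ell_1$-norm 1 form a simplex of dimension $n-t-1$, and all of them have Euclidean norm at least $n^{-1/2}$. This simplex is the image of Maubach's simplex under an affine map with Lipschitz constant at most $2\sqrt n$. After $j$ repetitions of his scheme, the pieces have diameter at most $2n2^{-j}$. The unit directions in a piece then differ by at most $4n^{3/2}2^{-j}$. Hence $(16n^{3/2}/\chi)^{n-t-1}$ pieces suffice. In total we have at most
$$N^t\,2^{n^2}\,(16n^{3/2}/\chi)^{n-t-1}=2^{O(n^2)}\kappa^t\chi^{-(n-1)}$$
thin cells.

*Case 2: $t=n-1$.* Now every cone is a ray. Starting with $[0,1]^t$, we split each dyadic cube whose cell is not thin into its $2^t$ subcubes. This stops at side $1/N$ at the latest. To count the split cubes we bound variations along grid lines, as in Vitushkin's covering estimates (see Yomdin and Comte, 2004).

Let $\lambda$ traverse a line parallel to the $k$th axis, with endpoints $\lambda^0$ and $\lambda^1$. By the argument of Lemma 2.1, $v(\lambda)$ and $u_1(\lambda)$ are convex combinations of their values at the endpoints. The weight of $\lambda^1$ is $\lambda_k\det B(\lambda^1)/\det B(\lambda)$, which is monotone in $\lambda_k$. Thus $v(\lambda)$ traces a path of length at most $D$. The direction $u_1(\lambda)/\|u_1(\lambda)\|$ moves monotonically along less than half a great circle, so its path has length less than 4.

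Call an edge of the grid of mesh $2^{-j}$ *long* if, between its ends, $v$ changes by more than $\chi D/n$ or the unit direction changes by more than $\chi/n$. Each grid line contains at most $5n/\chi$ long edges, and a cube without a long edge gives a thin cell. There are $t(2^j+1)^{t-1}$ grid lines, and each edge belongs to at most $2^{t-1}$ cubes. Hence at most $2^{O(n)}2^{j(t-1)}/\chi$ cubes of side $2^{-j}$ are split.

Since $t\ge2$, the sum over all $j$ with $2^j<N$ is geometric. The number of cells is at most
$$2^{O(n)}N^{t-1}/\chi=2^{O(n^2)}\kappa^{n-2}\chi^{-(n-1)}.\qquad\square$$

Theorems 4.1 and 5.1 together give the order $\kappa^{\min\{t,n-2\}}$ announced in Section 1.

The exponent in Theorem 4.2 also has the right order when $M\ge n$. If the mirrors are constraints of $P$ and the constraint matrix is integral with entries of absolute value at most $nM$, then Cramer's rule and Hadamard's inequality give $\kappa\le n(n^{3/2}M)^n$. Theorem 5.1 then yields $M^{O(n^2)}(D/\rho)^{n-1}$ iterations, against the lower bound $M^{n^2/2-O(n)}$.

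## 6. Concluding Remarks

The termination failure of PARTI comes from its subdivision rule and can be repaired. The dependence on the conditioning comes from the decomposition itself, and no subdivision rule or choice of cuts removes it. Our worst-case results do not contradict the good performance observed on test problems. They suggest computing $\kappa$ during CDP and rejecting steps that make it large.

Several questions remain. We do not claim that the dependence on the accuracy in Theorem 5.1 is optimal. For the best choice of mirror hyperplanes we have only the logarithmic lower bound of Theorem 4.3. Finally, our lower bounds do not cover strategies that stop the initial decomposition below depth $n-1$ and resume it after some subdivisions.
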